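# The Value of Coordination in Gaussian Sensor Networks When Captured Sensors Reveal Their Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization shared by the sensors and the receiver protects a Gaussian sensor network against jamming, provided that it stays secret. This paper studies the game in which it does not. Arbitrarily correlated keys are loaded into $M+K$ sensors. An attacker who sees the source captures any $K$ of them, reads their keys, and jams the coherent multiple access channel under an expected power constraint. The other sensors are not told which ones were captured.

For identical sensors and one channel use per source symbol, we determine the minimax mean squared error over all key distributions and all block codes. The result is exact for noiseless sensors. For fixed observation noise it is accurate to a factor $1-O(M^{-1/3})$, uniformly in $K$ and the powers.

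With $b$ channel uses per symbol, we consider large networks in which jamming dominates noise and $b+K\to\infty$. The processing gain falls from $b$ to $bg$, where $g$ is explicit and $g\sim(1+\sqrt K)^{-2}$ if $K=o(M)$. The resulting distortion formula is asymptotically exact when $K=o(M)$ and the observation SNR is at most one. Otherwise it is correct within a factor depending only on that SNR.

With an honest majority, these results persist when capture is adaptive and the receiver does not know the captured set. For one channel use per symbol we also bound the value of asymmetric networks, and the bounds coincide for noiseless sensors.

## I. Introduction

Many cyber-physical systems collect their measurements over a wireless multiple access channel. If $M$ sensors send aligned copies of their observations, the channel adds them coherently and the useful power grows as $M^2$. In the symmetric Gaussian network, such uncoded transmission is exactly optimal [2]. Alignment also makes the signal predictable, so that a jammer with access to the source can cancel it [3], [4].

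Akyol, Rose, Başar and Langbort [1] studied this conflict in a network with $K$ captured sensors. They showed that *coordination*, a random sequence common to the honest sensors and the receiver, reduces the attacker to sending independent noise. Their model hides this sequence from the captured sensors and tells the receiver which sensors these are. They restrict asymmetric networks to linear strategies, and list vector channels and scaling laws as open.

Keys, however, are installed before anyone knows which sensors will be captured, and a captured sensor gives up its memory. A common key is lost at the first capture. Independent keys survive, but sensors that randomize independently do not add coherently. The question is therefore how much of the coherent gain any key distribution can keep secret.

Key assignment against insider jamming has been studied for broadcast and control channels [7]–[9], where coherent combining plays no part. The randomized codes for Byzantine multiple access channels surveyed in [10] use independent keys. The closest technical work is on myopic jamming, by Sarwate [5] and by Zhang, Vatedka, Jaggi and Sarwate [6]. There the jammer sees one transmitter through a prescribed Gaussian channel. Here the defender designs what leaks, so a converse must cover every joint law of the keys.

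We consider three settings with identical sensors. Throughout, the attacker may see the source, there is no feedback, and powers are constrained in expectation.

In the first setting, there is one channel use per source symbol. Theorem 1 gives the value of the game, exactly for noiseless sensors and asymptotically in $M$ for noisy ones. It is approached with *partially* correlated Gaussian keys. For fixed $K$ and large $M$, keys help if and only if the distortion exceeds $K/(K+1)$.

In the second setting, there are $b$ channel uses per symbol, and the network is large and limited by jamming. Theorem 2 shows that the surviving fraction of the processing gain is

$$
g=\left(\frac{M+K}{M+\sqrt{MK(M+K-1)}}\right)^2. \tag{1}
$$

This is sharp as $b+K\to\infty$ when $K=o(M)$ and the observation SNR is at most one, and it holds up to a constant otherwise. Suppose that $K\le M$ captured noisy sensors jam with their own radios. Then distortion $O(1/M)$ is possible if and only if $K=O(\sqrt M+(bM)^{1/3})$. An unexposed key would tolerate $K$ of order $(bM)^{1/2}$.

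In the third setting, capture is adaptive and the receiver is not told the captured set. Theorem 3 shows that the preceding results are unchanged if $M>K$. Finally, Theorem 4 extends the first setting to arbitrary gains, powers and families of capturable sets.

Several ingredients are borrowed:

- The first attack is the scale-and-babble attack of [5], [6], and the second combines it with pulse jamming [13].
- The computation of (1) follows the minimax estimation argument of Hodges and Lehmann [11].
- The converses use the methods of Gastpar [2] and Witsenhausen [15], and an auxiliary observation in the manner of Ozarow [14].
- The codes use anticommuting matrices as in space-time coding [12], Stein's risk estimate [16], and random sign sketches [17].

Section II describes the model. Sections III and IV treat the symmetric and asymmetric scenarios, and Section V discusses what remains open. Two auxiliary lemmas are proved in the appendices.

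## II. Preliminaries

### A. Notation

The source block length is $N$. The Euclidean norm is $|\cdot|$, and for a random vector of any length we put $\|X\|^2=\mathbb E|X|^2/N$. Orthogonality of random vectors refers to this norm. Logarithms are natural.

### B. Problem Formulation

There are $n=M+K$ sensors, with $M,K\ge1$. Sensor $i$ observes

$$
U_i=\sqrt\rho\,S+\sqrt{1-\rho}\,W_i,\qquad 0<\rho\le1,
$$

where $S,W_1,\dots,W_n$ are independent $\mathcal N(0,I_N)$ vectors. The observation SNR is $\rho/(1-\rho)$.

The keys $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ have an arbitrary joint law and are independent of the source and the noises. They include any private randomness. For a given integer $b\ge1$, sensor $i$ computes $X_i=f_i(U_i,\Gamma_i)\in\mathbb R^{bN}$, where $f_i$ is measurable and $\|X_i\|^2\le bP$.

**Game model.** The defender announces a code, consisting of $N$, the law of $\Gamma$, the encoders and the decoder. The attacker then picks a set $A$ of $K$ sensors, possibly at random, independently of the source, keys and noises. Its *view* consists of $A$, $S$, $(\Gamma_k,U_k)_{k\in A}$ and its own randomness. It sends a function $J$ of its view with $\|J\|^2\le b\Lambda$, where $\Lambda>0$. Coherent use of the captured radios corresponds to $\Lambda=K^2P$. The channel output is

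$$
Y=\sum_{i\notin A}X_i+J+Z,\qquad Z\sim\mathcal N(0,I_{bN}),
$$

with $Z$ independent of everything else. The receiver forms $\hat S$ from $(Y,\Gamma,A)$. We seek

$$
V=\inf_{\text{codes}}\ \sup_{\text{attacks}}\ \|S-\hat S\|^2 .
$$

Define

$$
\lambda=\frac{\Lambda}{\rho M^2P},\qquad \zeta=\frac1{\rho M^2P},\qquad \delta=\frac{1-\rho}{\rho M}.
$$

Except in Section IV, we rescale the signals so that

$$
Y=\frac1M\sum_{i\notin A}X_i+J+Z,\qquad \|X_i\|^2\le\frac1\rho,\qquad \|J\|^2\le\lambda,\qquad Z\sim\mathcal N\Big(0,\frac\zeta bI\Big).
$$

For the converses, write $X_i=m_i+F_i+B_i$, where

$$
m_i=\mathbb E[X_i\mid\Gamma_i],\qquad F_i=\mathbb E[X_i\mid S,\Gamma_i]-m_i .
$$

The attacker can compute $F_k$ for every $k\in A$. Given $(S,\Gamma)$, the $B_i$ are independent and centered. By Lemma 3 (Appendix B) and orthogonality,

$$
\|F_i\|^2\le1,\qquad \|F_i\|^2+\|B_i\|^2\le1/\rho. \tag{2}
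$$

Let $F$ and $B$ be the averages of $F_i$ and $B_i$ over $i\notin A$. The receiver knows the $m_i$, so in effect it observes $F+B+J+Z$.

## III. The Symmetric Scenario

For $r\in[0,1]$, let

$$
c(r)=\frac r{1+(K-1)r},\qquad p(r)=Kr\,c(r),\qquad u(r)=(1-r)\Big(\frac1M+c(r)\Big).
$$

Suppose that $v_1,\dots,v_n$ are standard jointly Gaussian variables with pairwise correlation $r$. Their average over $i\notin A$ splits as

$$
h=\hat h+\tilde h,\qquad \hat h=c(r)\sum_{k\in A}v_k. \tag{3}
$$

The exposed part $\hat h$ has variance $p(r)$. The hidden part $\tilde h$ has variance $u(r)$ and is independent of the captured variables. Note that $p(r)\le r$ and $p(r)+u(r)=r+(1-r)/M\le1$.

The next lemma shows that no other arrangement hides more from a random capture.

**Lemma 1.** *Let $x_1,\dots,x_n$ be random vectors with $\omega:=\frac1n\sum_i\|x_i\|^2\le1$. Let $A$ be an independent uniform $K$-set, and let $h=\frac1M\sum_{i\notin A}x_i$. There is $r\in[0,1]$ such that $\hat h=c(r)\sum_{k\in A}x_k$ satisfies, for all real $t$,*

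$$
\|\hat h\|^2\le p(r),\qquad \|h-t\hat h\|^2\le u(r)+(1-t)^2p(r)-\frac{1-\omega}M .
$$

*Moreover, $\max_r u(r)=g$.*

*Proof.* Let $r_0\le1$ be the average inner product of $x_i$ and $x_j$ over $i\ne j$. Put $r=\max\{r_0,0\}$ and $c=c(r)$. Averaging over $A$ gives

$$
\|h\|^2=\frac\omega M+\Big(1-\frac1M\Big)r_0\le p(r)+u(r)-\frac{1-\omega}M,
$$

$$
\langle h,\hat h\rangle=cKr_0=p(r),\qquad \|\hat h\|^2=c^2K\big(\omega+(K-1)r_0\big)\le p(r).
$$

Both inequalities follow. Next,

$$
u(r)=\min_c\Big\{r(1-cK)^2+(1-r)\Big(\frac1M+c^2K\Big)\Big\},
$$

with minimizer $c(r)$. At $c^*=(1-\sqrt g)/K$, both $(1-cK)^2$ and $1/M+c^2K$ equal $g$. Hence $u(r)\le g$. Since $c(r)$ sweeps $[0,1/K]$, some $r^*$ has $c(r^*)=c^*$, and then $u(r^*)=g$. ∎

We will use the following consequences of (1) and the lemma:

$$
\max\Big\{\frac1M,\frac1{(1+\sqrt K)^2}\Big\}\le g\le\frac1K+\frac1M,\qquad g\sim\frac1K+\frac1M\quad(K,M\to\infty). \tag{4}
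$$

### A. Problem Setting I: Matched Bandwidth

Let $b=1$. For $\sigma>0$, define

$$
\mathcal D(p,u,\lambda,\sigma)=\max_{0\le t\le1,\ t^2p\le\lambda}\varphi(t),\qquad
\varphi(t)=\frac{\sigma+\lambda-t^2p}{\sigma+\lambda+u+p-2tp}. \tag{5}
$$

Here $t$ is the fraction of the exposed signal that the attacker cancels. The rest of its power goes into noise.

**Theorem 1.** *Let $b=1$ and $D^*=\inf_{r\in[0,1]}\mathcal D(p(r),u(r),\lambda,\zeta+\delta)$. For all $M,K,P,\Lambda,\rho$,*

$$
(1-2\delta^{1/3})D^*\le V\le D^* .
$$

*In particular, $V=D^*$ for noiseless sensors.*

*Proof.* **Step 1: The code.** Fix $r$ and put $\sigma=\zeta+\delta$. For $N=2^d$, the matrices

$$
O_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-j)},\qquad 1\le j\le d,
$$

are symmetric, anticommute, and square to $I$. Thus the linear map $O(v)=\sum_j[v]_jO_j$ satisfies $|O(v)y|=|v||y|$ for all $v\in\mathbb R^d$ and $y\in\mathbb R^N$.

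Give sensor $i$ a centered Gaussian key $v_i\in\mathbb R^d$. Different coordinates are independent. Within each coordinate, the keys have variance $1/d$ and pairwise correlation $r$. The sensor sends

$$
X_i=O(v_i)U_i/\sqrt\rho .
$$

With $h=\hat h+\tilde h$ as in (3), we have $Y=O(h)S+J+Z'$. The noise $Z'$ is centered given the view and the keys, and $\|Z'\|^2=\sigma$.

Let $t$ attain (5), and put

$$
q=\sigma+\lambda-t^2p,\qquad s=\frac{u+(1-t)^2p}q,
$$

so that $\mathcal D=1/(1+s)$. If $s=0$, use $\hat S=0$. Otherwise let $\mu=(1-t)/s-t$.

As a function of $t$, the ratio $s$ has derivative $-2ps\mu/q$, and our $t$ minimizes it. If $p>0$, it follows that $\mu\ge0$, and that $\mu>0$ forces $t^2p=\lambda$. Hence in every case

$$
(|\mu|\sqrt p+\sqrt\lambda)^2=(\mu+t)^2p+\lambda-t^2p. \tag{6}
$$

The receiver computes $w=(1+1/s)\big((1-t)\hat h+\tilde h\big)$, for which $\mathbb E|w|^2=(1+1/s)^2sq$. It outputs $O(w)^{-1}Y$ if $|w|^2\ge(1-\varepsilon)\mathbb E|w|^2$, and zero otherwise. Since $w-h=\mu\hat h+\tilde h/s$,

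$$
O(w)S-Y=\big(\mu O(\hat h)S-J\big)+\frac1sO(\tilde h)S-Z' .
$$

The first term is a function of the view, and $\tilde h$ is centered given the view. The three terms are therefore orthogonal. By the triangle inequality and (6), every attack satisfies

$$
\|O(w)S-Y\|^2\le(|\mu|\sqrt p+\sqrt\lambda)^2+\frac u{s^2}+\sigma=q\Big(1+\frac1s\Big).
$$

The distortion is thus at most

$$
\frac1{(1-\varepsilon)(1+s)}+\mathbb P\big(\chi_d^2<(1-\varepsilon)d\big).
$$

Letting $d\to\infty$ and then $\varepsilon\to0$ proves $V\le D^*$.

**Step 2: Cancellation and noise.** Fix any code and take $A$ uniform. Apply Lemma 1 to the $F_i$, and put $\hat F=c(r)\sum_{k\in A}F_k$. By (2), $\|B\|^2\le\delta+(1-\omega)/M$. Consequently

$$
\|\hat F\|^2\le p,\qquad \|F+B-t\hat F\|^2\le u+(1-t)^2p+\delta. \tag{7}
$$

For $t$ feasible in (5), the attacker sends $-t\hat F$ plus independent white Gaussian noise of variance $\lambda-t^2p$. Put $q_t=\zeta+\lambda-t^2p$. By Lemma 2 (Appendix A) with $\tau=1$, the distortion is at least

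$$
\frac{q_t}{q_t+u+(1-t)^2p+\delta}=\frac{q_t}{q_t+\delta}\,\varphi(t).
$$

If $\delta=0$, this completes the proof.

For $\delta>0$, we use the concavity of $\varphi$ on the feasible interval. This is trivial if $p=0$. If $p>0$, let $y>0$ be the denominator in (5). Then $\varphi$ is an affine function of $y$ plus

$$
\frac1y\Big(\sigma+\lambda-\frac{(\sigma+\lambda+u+p)^2}{4p}\Big),
$$

and the bracket is nonpositive.

Let $\eta=\sqrt{\delta/(\zeta+\lambda)}$. If $\eta<1$, take $t$ to be $1-\eta$ times a maximizer in (5). Then $\varphi(t)\ge(1-\eta)\mathcal D$ and $q_t\ge\eta(\zeta+\lambda)=\delta/\eta$. So the distortion is at least

$$
\Big(1-2\sqrt{\frac\delta{\zeta+\lambda}}\Big)\,\mathcal D(p,u,\lambda,\zeta+\delta), \tag{8}
$$

a bound that is trivial if $\eta\ge1$. This proves the theorem when $\zeta+\lambda\ge\delta^{1/3}$.

**Step 3: Noise alone.** Let $\lambda_0=\zeta+\lambda<\delta^{1/3}$. We may assume $\delta<1$. The attacker now sends only Gaussian noise, and we argue as in [2].

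The conditional mean $\bar S$ of $S$ given the honest observations has i.i.d. coordinates of variance $1/(1+\delta)$. The error $S-\bar S$ is independent of $(\bar S,Y,\Gamma,A)$. By (7), $\|F+B\|^2\le1+\delta$. Applying Lemma 2 to the normalized $\bar S$ gives

$$
V\ge\frac\delta{1+\delta}+\frac1{1+\delta}\cdot\frac{\lambda_0}{1+\delta+\lambda_0}=\frac{\lambda_0+\delta}{1+\lambda_0+\delta}.
$$

For $r=1$ and $a=\lambda_0+\delta$, we have $\varphi(t)=(a-t^2)/(a+1-2t)\le a$. Hence $D^*\le a$, and $V\ge(1-a)D^*\ge(1-2\delta^{1/3})D^*$. ∎

**Corollary 1 (Value of coordination under capture).** *Let $b=1$, fix $K,P,\rho,\lambda$, and let $M\to\infty$. If $\lambda\le K/(K+1)$, then $V\to\lambda$. Otherwise $V$ tends to the unique $D\in(K/(K+1),1)$ with*

$$
\lambda=\frac{D}{(1-D)\big(\sqrt{KD}+\sqrt{1-K+KD}\big)^2}.
$$

*Proof.* For $D\in(0,1)$, put $s=(1-D)/D$ and $\Psi(D)=Dp+Du/(1-D)$. The inequality $\mathcal D\le D$ says that

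$$
u+(1-t)^2p+st^2p\ge s(\lambda+\sigma)
$$

for every feasible $t$. Over all of $[0,1]$, the left side has minimum $s\Psi(D)$. At infeasible $t$ it exceeds $s\lambda$. Therefore

$$
\Psi(D)\ge\lambda+\sigma\ \Longrightarrow\ \mathcal D\le D\ \Longrightarrow\ \Psi(D)\ge\lambda. \tag{9}
$$

As $M\to\infty$, we have $\sigma\to0$ and

$$
\max_r\Psi(D)\to\frac D{1-D}\max_r\big(r-Dp(r)\big).
$$

This limit increases continuously and strictly from $0$ to $\infty$. By (9) and Theorem 1, $V$ tends to the point where it equals $\lambda$.

The function $r-Dp(r)$ is concave, with derivative $1-D(K+1)/K$ at $r=1$. Its maximum is therefore $1-D$ when $D\le K/(K+1)$. Otherwise, with $a=KD$ and $a'=1-K+KD$, the maximum is $(\sqrt a+\sqrt{a'})^{-2}$, attained at $r=1/(a'+\sqrt{aa'})$. ∎

**Remark 1.** Keyless uncoded transmission, with $\hat S=Y$ or $\hat S=0$, attains $\min\{\lambda,1\}$ in this limit. A common key does no better, since the attacker can then compute $F$ and (8) applies with $u=0$ and $p\le1$. Thus no key distribution helps below the threshold, and unequal keys are needed above it. For $K=\lambda=1$, the limiting distortion is $1$ with an exposed common key and $3/4$ with optimal keys. With the unexposed key of [1] it is $1/2$.

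### B. Problem Setting II: Spread Spectrum

With $b$ channel uses per symbol, an unexposed spreading sequence divides the jamming power by $b$. Under capture, the relevant quantity is $\theta=bg$.

**Theorem 2.** *Fix $\rho$ and $P$. Consider networks with $M\to\infty$, $\Lambda/M\to\infty$ and $b+K\to\infty$, and let*

$$
D_{\rm ss}=\frac{1-\rho}{\rho M}+\frac{\lambda}{\theta+\max\{1,\lambda\}} .
$$

*Then*

$$
\frac\rho{\mathrm e}\le\liminf\frac V{D_{\rm ss}}\le\limsup\frac V{D_{\rm ss}}\le1 .
$$

*Moreover, $V/D_{\rm ss}\to1$ if either (i) $\rho\le1/2$ and $K=o(M)$, or (ii) $\theta\to0$.*

*Proof.* The hypotheses give $\delta\to0$ and $\zeta+\delta=o(\lambda)$. Passing to subsequences, assume that $\theta\to\theta_0\in[0,\infty]$, and that either $\lambda\le1$ throughout or $\lambda>1$ throughout. By (4), $\theta_0<\infty$ implies $K\to\infty$, and $\theta_0>0$ implies $b\to\infty$.

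**Step 1: The code.** Repeating $U_i/\sqrt{b\rho}$ in the $b$ slots gives distortion at most $\delta+\zeta+\lambda$, and $\hat S=0$ gives $1$. This settles the case $\theta_0=0$.

Let $\theta_0>0$ and $0<r<1$. The key $\Gamma_i$ is a centered Gaussian $bN\times N$ matrix. Entries in different positions are independent. In each position, the keys have variance $1/(bN)$ and pairwise correlation $r$. Sensor $i$ sends $\Gamma_iU_i/\sqrt\rho$.

By (3), the average honest key is

$$
H=\sqrt p\,\hat G+\sqrt u\,\tilde G .
$$

Both matrices have i.i.d. $\mathcal N(0,1/(bN))$ entries. The matrix $\hat G$ is a function of the view, and $\tilde G$ is independent of the view. Write

$$
Y=H(S+\bar W)+J+Z',
$$

$$
\bar W=\frac{\sqrt{1-\rho}}{M\sqrt\rho}\sum_{i\notin A}W_i,\qquad
Z'=Z+\frac{\sqrt{1-\rho}}{M\sqrt\rho}\sum_{i\notin A}(\Gamma_i-H)W_i .
$$

Then $\|\bar W\|^2=\delta$. The honest differences $\Gamma_i-H$ are uncorrelated with $H$ and the captured keys, and hence independent of them. So $Z'$ is centered given $H$, $\bar W$ and the view. Given $H$ and the view, its covariance is at most $(\zeta+\delta)I/b$.

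Let $\Pi$ project onto the orthogonal complement of the columns of $\hat G$. For $\chi\in\{0,1\}$, put

$$
C=\chi\hat G+\sqrt b\,\Pi\tilde G,\qquad \gamma=\chi\sqrt p+\sqrt{bu}.
$$

Let $\mathcal E$ be the event that all singular values of $\hat G$, $\tilde G$ and $\Pi\tilde G$ lie within $3/\sqrt b$ of $1$. For $m\ge N$, the singular values of a standard Gaussian $m\times N$ matrix lie within $2\sqrt N$ of $\sqrt m$ with probability at least $1-2\mathrm e^{-N/2}$ [18, Thm. II.13]. We choose $N$ so large that $\mathbb P(\mathcal E^c)=o(D_{\rm ss})$. On $\mathcal E$,

$$
C^TH=\chi\sqrt p\,\hat G^T\hat G+\chi\sqrt u\,\hat G^T\tilde G+\sqrt{bu}\,\tilde G^T\Pi\tilde G=\gamma\big(I+O(b^{-1/2})\big)
$$

in operator norm. For a constant $\kappa\in(0,1]$, the receiver outputs zero off $\mathcal E$, and on $\mathcal E$ it outputs

$$
\hat S=\kappa(C^TH)^{-1}C^TY=\kappa(S+\bar W+\Delta),\qquad \Delta=(C^TH)^{-1}C^T(J+Z').
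$$

Given the view, $CC^T$ has mean $\chi\hat G\hat G^T+\Pi$. This is at most $(1+o(1))I$ whenever $\hat G$ meets its condition in $\mathcal E$. Hence, uniformly over attacks,

$$
\|\Delta\mathbf 1_{\mathcal E}\|^2\le(1+o(1))\frac{\lambda+\zeta+\delta}{\gamma^2}=(1+o(1))\frac\lambda{\gamma^2}.
$$

Also, $\bar W$ is orthogonal to $S\mathbf 1_{\mathcal E}$ and to $\Delta\mathbf 1_{\mathcal E}$.

If $\lambda\le1$, take $\chi=\kappa=1$. It suffices to make $\gamma^2\ge(1-o(1))(1+\theta)$. For $\theta_0=\infty$, take $r=r^*$, so that $bu=\theta$. For $\theta_0<\infty$, take $r=1/(1+\theta_0)$. Then $p\to r$ and $bu\to\theta_0(1-r)$ by (4), so $\gamma^2\to1+\theta_0$.

If $\lambda>1$, take $\chi=0$ and $r=r^*$, so that $\gamma^2=\theta$. The part of $\Delta\mathbf 1_{\mathcal E}$ due to $J$ is now odd in $\tilde G$. Thus $\Delta\mathbf 1_{\mathcal E}$ is orthogonal to $S$. With $\kappa=\theta/(\theta+\lambda)$, the distortion incurred on $\mathcal E$ is at most

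$$
(1-\kappa)^2+\delta+(1+o(1))\frac{\kappa^2\lambda}\theta\le\delta+(1+o(1))\frac\lambda{\theta+\lambda}.
$$

This proves the upper bound.

**Step 2: Pulse attacks.** Fix any code and take $A$ uniform. For some $L\ge\lambda$, the attacker is active with probability $\lambda/L$, and then uses energy $\|J\|^2\le L$. Otherwise it is silent, and the distortion is at least $\|S-\bar S\|^2=\delta/(1+\delta)$. If $D_1$ is the distortion in the active state, the overall distortion is at least

$$
\frac\delta{1+\delta}+\frac\lambda L(D_1-\delta). \tag{10}
$$

Apply Lemma 1 to the vectors $\sqrt\rho(X_i-m_i)$. Subtracting $c(r)\sum_{k\in A}(X_k-m_k)$ costs energy at most $1/\rho$ and leaves a signal of energy at most $g/\rho$. Take $L=\max\{\lambda,(1+\theta)/\rho\}$, and add white Gaussian noise of energy $\theta/\rho$. Lemma 2 with $\tau=1$ gives $\log(1/D_1)\le1$. Since

$$
\frac\lambda L\ge\frac{\rho\lambda}{\theta+\max\{1,\lambda\}},
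$$

the factor $\rho/\mathrm e$ follows from (10).

**Step 3: The sharp constant.** Apply Lemma 1 instead to the vectors $x_i$ of Lemma 3, for which $F_i=\mathcal Tx_i$. The attacker knows $\hat F=\mathcal T\hat h$, and

$$
\|\hat F\|^2\le p,\qquad F-\hat F=\mathcal T(h-\hat h),\qquad \|h-\hat h\|^2\le u .
$$

Fix $\eta>0$, and set $L=\max\{\lambda,1+\eta,\eta\theta\}$ and $q=L-p$. When active, the attacker sends $-\hat F$ plus white Gaussian noise of energy $q$. Put $s=1/D_1-1$. Since $\|B\|^2\le1/(\rho M)$, Lemmas 2 and 3 give

$$
\log(1+\tau s)\le\tau\frac{bu}q+\frac\theta q\cdot\frac1{\rho gM}. \tag{11}
$$

This holds for $\tau=1$, and for all $\tau\in(0,1]$ if $\rho\le1/2$.

We claim that $s\le\theta/L+o(1)$, uniformly over codes. In case (ii), take $\tau=1$. The right side of (11) tends to zero, because $q\ge\eta$, $bu\le\theta$ and $gM\ge1$.

In case (i), we have $\theta/q\le(1+\eta)/\eta^2$ and $gM\to\infty$, so the last term of (11) tends to zero. Furthermore, $bu/q\le(1+o(1))\theta/L$:

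- If $\theta_0=\infty$, this follows from $u\le g$ and $q\sim L$.
- If $\theta_0<\infty$, it follows from (4), the bound $u\le(1/K+1/M)(1-p)$, and $(1-p)/(L-p)\le1/L$.

Thus $\log(1+\tau s)\le\tau\theta/L+o(1)$, where $\theta/L\le1/\eta$. Letting $\tau\to0$ sufficiently slowly proves the claim.

It follows that $D_1\ge(1-o(1))L/(L+\theta)$, which is bounded away from zero. By (10),

$$
V\ge(1-o(1))\Big(\delta+\frac\lambda{L+\theta}\Big)\ge\frac{1-o(1)}{1+\eta}\,D_{\rm ss}.
$$

Finally, let $\eta\to0$. ∎

**Corollary 2 (Number of tolerable captures).** *Fix $P$ and $\rho<1$. Let $\Lambda=K^2P$, $K\le M$ and $M\to\infty$. Then $V=O(1/M)$ if and only if*

$$
K=O\big(\sqrt M+(bM)^{1/3}\big).
$$

*Proof.* Along subsequences with $K=O(\sqrt M)$, repetition gives $V=O(1/M)$. Along subsequences with $K^2/M\to\infty$, Theorem 2 applies with $\lambda\le1/\rho$ and $g\asymp1/K$. It gives

$$
V\asymp\frac1M+\frac{K^2}{M^2(1+b/K)},
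$$

which is $O(1/M)$ exactly when $K^2=O(M+bM/K)$. ∎

**Remark 2.** The attack in Step 2 uses only the keys and observations of the captured sensors. The factor $\rho/\mathrm e$ and Corollary 2 therefore also hold against an attacker who does not see $S$.

### C. Problem Setting III: Unknown and Adaptive Captures

The decoders above use $A$ to separate the exposed signal from the hidden one. We now withhold $A$ from the receiver. We also let the attacker see $S$ and then capture sensors one at a time, basing each choice on everything it has read so far. Call the resulting value $V'$.

**Theorem 3.** *If $M>K$, then Theorems 1 and 2 and their corollaries hold with $V'$ in place of $V$. If $M\le K$ and $\Lambda\ge M^2P$, then $V'=1$.*

*Proof.* Clearly $V'\ge V$. Each code constructed above has the form $X_i=\Phi_iU_i$, with estimate $\hat S_a=G_aY$ when the captured set is $a$. The matrices depend only on the keys, and the $G_a$ are bounded. Fix such a code, with worst-case distortion $D_0$ in the original game. For the first assertion, it suffices to show $V'\le D_0$.

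Use the code $T$ times with independent keys. Append $T'=\lceil T^{3/4}\rceil$ blocks whose source symbols are estimated by zero. Their $\ell=bNT'$ channel uses will carry an audit. We let $T\to\infty$ with everything else fixed.

**Step 1: Adaptivity does not help.** For a single block, the worst-case distortion is a finite, concave and nondecreasing function of the jamming budget. So there is $\beta\ge0$ such that every nonadaptive attack of finite energy satisfies

$$
\|S-\hat S_A\|^2-\beta\|J\|^2\le D_0-\beta\lambda .
$$

For a fixed set $a$, define

$$
\psi_a=\frac1N\sup_{y\in\mathbb R^{bN}}\Big(\mathbb E\big[|S-\hat S_a|^2\ \big|\ \text{view of }a\big]-\beta|y|^2\Big)\ge0,
$$

where the expectation is computed with the jamming vector set to $y$. By continuity, the supremum may be taken over rational $y$. Maximizing over finitely many $y$ defines a bounded attack, so monotone convergence gives $\mathbb E\psi_a\le D_0-\beta\lambda$.

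Under adaptive capture, the event $\{A=a\}$ and the vector $J\mathbf 1_{\{A=a\}}$ are functions of the view of $a$ over all blocks. Condition on that view and use the independence of the blocks. The sum of the $T$ distortions of $\hat S_A$ is then at most

$$
\mathbb E\max_a\sum_{j=1}^T\psi_a^{(j)}+\beta\lambda(T+T')\le TD_0+o(T),
$$

by the law of large numbers in $L^1$.

**Step 2: The audit.** From now on, $S$, $U_i$, $W_i$ and $\hat S_a$ denote concatenations of length $NT$. Each sensor holds a further independent key $\Xi_i$, an $\ell\times NT$ matrix of uniform random signs. During the audit it sends $\Xi_iU_i/\sqrt{bNT}$, which meets its power constraint. From the audit output $Y^\circ$, the receiver computes, for every sensor $i$ and every $K$-set $a$,

$$
z_{i,a}=\frac{M\sqrt{bNT}}{\ell}\,(\Xi_i\hat S_a)^TY^\circ .
$$

Suppose first that the captured set is fixed and that $i$ is honest. Let $Y^\circ_{-i}$ be $Y^\circ$ without the contribution of sensor $i$. Then $\Xi_i$ is independent of $(\hat S_a,U_i,Y^\circ_{-i})$. Given these, $z_{i,a}$ has mean $\hat S_a^TU_i$ and variance at most

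$$
|\hat S_a|^2\Big(\frac{2|U_i|^2}{\ell}+\frac{M^2bNT\,|Y^\circ_{-i}|^2}{\ell^2}\Big).
$$

The three squared lengths have expectation $O(T)$, uniformly over attacks. By the Cauchy–Schwarz inequality, $\mathbb E|z_{i,a}-\hat S_a^TU_i|=O(T^{3/4})$.

Let $Q_{i,a}$ be block diagonal with blocks $G_a\Phi_i/M$. Then $\hat S_a$ equals $\sqrt{1-\rho}\,Q_{i,a}W_i$ plus a term that does not involve $W_i$. Computing the conditional mean and variance of $\hat S_a^TW_i$ gives

$$
\hat S_a^TU_i=\sqrt\rho\,\hat S_a^TS+(1-\rho)\operatorname{tr}Q_{i,a}+O(\sqrt T)
$$

in $L^2$. The receiver can therefore form the score

$$
|\hat S_a|^2-\frac2{\sqrt\rho}\big(z_{i,a}-(1-\rho)\operatorname{tr}Q_{i,a}\big),
$$

which for honest $i$ equals $|S-\hat S_a|^2-|S|^2+o(T)$ in $L^1$. The same holds under adaptive capture. To see this, apply the estimate to each fixed set $a_0$ with jamming $J\mathbf 1_{\{A=a_0\}}$, and sum over $a_0$.

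The receiver outputs the candidate $\hat S_a$ whose median score over all $n$ sensors is smallest. Since $M>K$, each median lies between the smallest and largest honest scores. The expected squared error is thus at most $\mathbb E|S-\hat S_A|^2+o(T)$. With Step 1, this gives $V'\le D_0$.

**Step 3: No honest majority.** Let $M\le K$, and choose disjoint $M$-sets $A_1$ and $A_2$. In one attack, $A_1$ remains honest while the attacker runs the encoders of $A_2$ on fresh noisy observations of $-S$. This needs power at most $M^2P$. The other attack exchanges $A_1$ and $A_2$.

The law of $(S,Y,\Gamma)$ under the first attack equals the law of $(-S,Y,\Gamma)$ under the second. The two distortions therefore average to $1+\|\hat S\|^2\ge1$. ∎

## IV. The Asymmetric Scenario

Let $b=1$, and return to the original units and to a receiver that knows $A$. Sensor $i$ has quality $\rho_i\in(0,1]$, power $P_i$ and gain $\alpha_i>0$, so that

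$$
Y=\sum_{i\notin A}\alpha_iX_i+J+Z .
$$

The attacker fixes a set $A$ from a given family $\mathcal A$, and then has received power $\Lambda_A>0$. Call the value $V^{AS}$.

Let $\mathcal R$ be the set of positive semidefinite $n\times n$ matrices with $R_{ii}=\rho_i\alpha_i^2P_i$. For $v\sim\mathcal N(0,R)$ and $v_A=(v_k)_{k\in A}$, define

$$
h_A=\sum_{i\notin A}v_i,\qquad p_A(R)=\operatorname{Var}\mathbb E[h_A\mid v_A],\qquad u_A(R)=\operatorname{Var}(h_A\mid v_A).
$$

Also let $\nu_A=\sum_{i\notin A}(1-\rho_i)\alpha_i^2P_i$.

**Theorem 4.** *Let*

$$
D^{AS}=\inf_{R\in\mathcal R}\ \max_{A\in\mathcal A}\ \mathcal D\big(p_A(R),u_A(R),\Lambda_A,1+\nu_A\big),\qquad
\epsilon=\max_{A\in\mathcal A}\frac{\nu_A}{1+\Lambda_A}.
$$

*Then $(1-2\sqrt\epsilon)D^{AS}\le V^{AS}\le D^{AS}$. In particular, $V^{AS}=D^{AS}$ for noiseless sensors.*

*Proof.* For the upper bound, draw the $d$ coordinates of the keys independently from $\mathcal N(0,R/d)$, and let $\alpha_iX_i=O(v_i)U_i/\sqrt{\rho_i}$. The encoders do not depend on $A$. For each $A$, Step 1 of Theorem 1 applies with $h=h_A$, $\hat h=\mathbb E[h_A\mid v_A]$, $\lambda=\Lambda_A$ and $\sigma=1+\nu_A$.

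For the lower bound, fix a code. By Lemma 3, rescaled, the numbers

$$
d_i=\rho_i\alpha_i^2P_i-\|\alpha_iF_i\|^2
$$

are nonnegative. Adding $\operatorname{diag}(d_i)$ to the Gram matrix of the vectors $\alpha_iF_i$ gives a matrix $R\in\mathcal R$.

Choose $A$ attaining the maximum for this $R$. Write $\mathbb E[h_A\mid v_A]=\sum_{k\in A}c_kv_k$, and let $\hat F=\sum_{k\in A}c_k\alpha_kF_k$. Then $\|\hat F\|^2\le p_A$, and

$$
\Big\|\sum_{i\notin A}\alpha_iF_i-t\hat F\Big\|^2\le u_A+(1-t)^2p_A-\sum_{i\notin A}d_i,\qquad
\Big\|\sum_{i\notin A}\alpha_iB_i\Big\|^2\le\nu_A+\sum_{i\notin A}d_i .
$$

Adding these gives (7) with $\nu_A$ in place of $\delta$. Bound (8), with $\zeta=1$ and $\lambda=\Lambda_A$, completes the proof. ∎

**Remark 3.** Nearly optimal keys can be computed by semidefinite programming when jamming dominates the noise. By the Schur complement, the condition $\Psi(D)\ge y_A$ in (9) is the linear matrix inequality

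$$
\begin{pmatrix}\operatorname{Var}h_A-y_A(1-D)/D&\sqrt D\,\operatorname{Cov}(h_A,v_A)\\ \sqrt D\,\operatorname{Cov}(v_A,h_A)&R_{AA}\end{pmatrix}\succeq0
$$

in $R$. Impose it for all $A\in\mathcal A$ and bisect on $D$. The choice $y_A=\Lambda_A$ gives a lower bound on $D^{AS}$, and $y_A=\Lambda_A+1+\nu_A$ gives an upper bound. Since $\Psi(D)/D$ is nondecreasing, their ratio is at most $1+\max_A(1+\nu_A)/\Lambda_A$.

## V. Discussion and Conclusion

Coherent transmission needs similar keys, and resistance to capture needs dissimilar ones. Lemma 1 quantifies the compromise: at most a fraction $g$ of the coherent power can be hidden from $K$ random captures, and Gaussian keys attain this fraction. For fixed $K$ and large $M$, the maximizing correlation tends to $1/(1+\sqrt K)$ and $g$ tends to $(1+\sqrt K)^{-2}$. At matched bandwidth, the hidden power matters only under heavy jamming. With spreading, it determines the processing gain and the number of captures that the network tolerates.

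The analysis leaves three questions open.

1. The constant in Theorem 2 is not determined outside cases (i) and (ii), and the theorem does not cover fixed $b\ge2$ with bounded $K$.
2. The sharp converses use the attacker's knowledge of $S$. Without it, our codes keep their guarantees, but we prove only the order of the distortion in Setting II.
3. The keys are real-valued and of unrestricted length. The least sufficient key length is unknown.

## Appendix A: A Distortion Bound with an Auxiliary Observation

For $\tau\in(0,1]$, let $S'=\sqrt{1-\tau}\,S+\sqrt\tau\,W'$, where $W'\sim\mathcal N(0,I_N)$ is independent of everything else.

**Lemma 2.** *Let $\Theta$ be independent of $S$. Let $Y=X+Z_0$, where $Z_0\sim\mathcal N(0,\frac qbI_{bN})$ is independent of $(S,X,\Theta)$. If an estimate of $S$ from $(Y,\Theta)$ has distortion $D$, then*

$$
\log\Big(1-\tau+\frac\tau D\Big)\le b\log\Big(1+\frac{\|X-\mathbb E[X\mid S',\Theta]\|^2}q\Big).
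$$

*Proof.* For $\tau<1$, the estimate $S'/\sqrt{1-\tau}$ has a centered error of variance $\tau/(1-\tau)$, independent of $S-\hat S$. The best convex combination of the two estimates has distortion $\big(1/D+(1-\tau)/\tau\big)^{-1}$. For $\tau=1$, the estimate $\hat S$ itself has this distortion.

Given $(S',\Theta)$, the source is Gaussian with covariance $\tau I$. By the maximum entropy bound, $\frac2NI(S;Y\mid S',\Theta)$ is at least the left side. By data processing, it is at most $\frac2NI(X;Y\mid S',\Theta)$, which the Gaussian capacity formula bounds by the right side. ∎

In all applications, $\Theta=(\Gamma,A)$.

## Appendix B: A Refinement of Witsenhausen's Lemma

Let $x$ be a square-integrable function of $(S,\Gamma)$ with $\mathbb E[x\mid\Gamma]=0$. Expand it as $x=\sum_{k\ge1}x^{(k)}$, where $x^{(k)}$ is its Hermite component of total degree $k$ in $S$. Define

$$
\mathcal Tx=\sum_{k\ge1}\rho^{(k-1)/2}x^{(k)} .
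$$

The bound $\|F_i\|\le1$ implied by the next lemma is the Gaussian case of [15].

**Lemma 3.** *In the rescaled units, let $x_i=\sqrt\rho\,\big(f_i(S,\Gamma_i)-m_i\big)$. Then $\|x_i\|\le1$ and $F_i=\mathcal Tx_i$. The operator $\mathcal T$ is a contraction. If $\rho\le1/2$ or $\tau=1$, then*

$$
\big\|\mathcal Tx-\mathbb E[\mathcal Tx\mid S',\Gamma]\big\|^2\le\tau\|x\|^2 .
$$

*Proof.* The pairs $(S,\Gamma)$ and $(U_i,\Gamma)$ have the same law, so $\mathbb E[x_i\mid\Gamma]=0$ and $\|x_i\|\le1$. Since $\rho\le1$, the operator $\mathcal T$ is a contraction.

By Mehler's formula, conditional expectation between standard Gaussian vectors with cross-covariance $aI$ multiplies the component of degree $k$ by $a^k$. Taking $a=\sqrt\rho$ gives $F_i=\mathcal Tx_i$. Taking $a=\sqrt{1-\tau}$ shows that the left side of the last assertion equals

$$
\sum_{k\ge1}\rho^{k-1}\big(1-(1-\tau)^k\big)\|x^{(k)}\|^2 .
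$$

For $\tau=1$, each coefficient is at most $1$. For $\rho\le1/2$, each is at most $k2^{1-k}\tau\le\tau$. ∎
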